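# The Fastest-Cooling Coefficient for a Strongly Degenerate Parabolic Equation: a Sharp Comparison Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the largest admissible diffusion coefficient removes heat fastest, for the Dirichlet problem in dimension $N\ge2$. Let $v$ be a radial coefficient in a ball, smooth and positive away from the centre. Its competitors are all measurable, time-dependent coefficients $u\le v$ comparable to $v$. We prove that $v$ leaves the least heat in every concentric ball, at every time and for all bounded, nonnegative, radially nonincreasing data, if and only if the weighted perimeter of these balls is a convex function of their volume. For $v=|x|^k$ this means $k\ge2$. The underlying lower bound requires no symmetry of the domain.

A second version, for superharmonic data, applies to the slope-constrained control problem of Marinoschi, Mininni and Romanelli. Take a ball, an upper obstacle $\alpha_M|x|^k$ with $k\ge2$, a constant boundary value and a slope bound above an explicit threshold. If the targets do not exceed the values produced by the largest admissible coefficient, this coefficient is the unique optimal control. In a square it fails to be optimal, for a suitable final time, a small lower obstacle and a large slope bound.

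**Keywords** Optimal control in coefficients, Interior degeneracy, Comparison principle, Heat content, Eikonal equation

**MSC 2020:** 49K20, 35K65, 35B51, 49J20

## 1 Introduction

When a material has to be cooled, or a pollutant drained from a region, it is natural to choose the diffusivity as large as the constraints allow. In the stationary case this choice is justified by Dirichlet's principle. The same principle shows that the Laplace transform in time of the heat content decreases when the coefficient increases (see [1] for such arguments). It gives no comparison at a fixed time, because $\lambda\mapsto-e^{-T\lambda}$ is not operator monotone.

Marinoschi, Mininni and Romanelli [2] studied this kind of control problem for a Lipschitz coefficient that vanishes at an interior point. For a regularized problem, they showed that an optimal control solves the eikonal equation where a switching function has a strict sign. Assuming that this function is positive, they constructed the control in a square as a maximal admissible surface. In one dimension the sign can sometimes be verified (see [3], [4]). In several dimensions it was left as a hypothesis. Moreover, the problem is not convex, so first order conditions do not identify a global minimizer. Here we prove global optimality directly.

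The known comparison methods do not give such a result. Symmetrization (see [5], [6]), together with weighted isoperimetric inequalities (see [7]), goes in the opposite direction: it bounds the solution from above when the coefficient is bounded from below. Upper bounds on the coefficient enter the estimates of Davies [8] and Takeda [9], but these are not equalities for the largest coefficient. The comparison criteria of [10] concern small times, and [11] treats monotonicity in time. The bang-bang results of [12] concern a zero order coefficient. To our knowledge, no exact lower comparison at a fixed time was known for general measurable coefficients in several dimensions.

Our proof uses a nonlinear test function. Take a point at level $r$, whose temperature is the one that a one-dimensional model has at level $\xi$. We assign to this point the value of the model's adjoint state at the mirror level $2r-\xi$. The use of prescribed level sets goes back to Pólya and Szegő [1], and our test function plays the part of the logarithmic test function of Moser [13]. The reflection appears to be new.

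## 2 Statement of the problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $x_0\in\Omega$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. We denote by $y^u$ the solution to

$$y_t-\nabla\cdot(u\nabla y)=f\ \text{ in }Q,\qquad y(0)=y_0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Sigma. \tag{1}$$

The problem of [2] is

$$\text{Minimize }\ \frac{\lambda_1}{2}\Big(\int_\Omega y^u(T)\,dx-M_T\Big)^2+\frac{\lambda_2}{2}\Big(\int_Q y^u\,dxdt-M_Q\Big)^2 \tag{P}$$

over

$$U=\{u\in W^{1,\infty}(\Omega);\ u_m\le u\le u_M,\ u=u_\Gamma\text{ on }\Gamma,\ |\nabla u|\le\rho\}.$$

Here $\lambda_1,\lambda_2\ge0$ are not both zero. The obstacles vanish only at $x_0$, their gradients are bounded by $\rho$, and $0\le u_m\le u_M\le Cu_m$. We take $u_\Gamma$ constant, with $u_m\le u_\Gamma\le u_M$ on $\Gamma$. Then $U$ has a largest element,

$$u^*(x)=\min\{u_M(x),\ u_\Gamma+\rho\operatorname{dist}(x,\Gamma)\}, \tag{2}$$

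which satisfies $|\nabla u^*|=\rho$ a.e. off the upper obstacle. The question is whether $u^*$ solves (P) when the targets call for cooling.

Section 3 introduces a one-dimensional model. In Section 4 we prove the main result, Theorem 4.1, which bounds $y^u$ from below by this model under either of two conditions. In Section 5 we show that the first condition, a convexity assumption, is necessary. We also show that optimality of the largest coefficient at all times forces an overdetermined boundary condition. Section 6 applies these results to (P), with a positive answer in a ball and a negative one in a square.

## 3 The state system and the one-dimensional model

Let $v\in C(\overline\Omega)$ be positive on $\overline\Omega\setminus\{x_0\}$, and set

$$V=\{y\in L^2(\Omega);\ \sqrt v\,\nabla y\in L^2(\Omega)^N,\ y=0\text{ on }\Gamma\},$$

the gradient being taken in $\Omega\setminus\{x_0\}$. We denote by $\mathcal U(v)$ the set of measurable functions $u(t,x)$ such that

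$$\varepsilon v\le u\le v\quad\text{for some }\varepsilon>0 .$$

In particular $U\subset\mathcal U(u^*)$. For $u\in\mathcal U(v)$, $y_0\in L^2(\Omega)$ and $f\in L^2(Q)$, Lions' theorem [14] gives a unique solution to (1),

$$y^u\in C([0,T];L^2(\Omega))\cap L^2(0,T;V)\cap W^{1,2}([0,T];V').$$

It is nonnegative if the data are nonnegative.

**Definition 3.1.** A pair $(\mu,I)$ is *adapted to* $v$ if the following hold.

- The function $\mu:\overline\Omega\to[0,|\Omega|]$ is Lipschitz, $\mu=|\Omega|$ on $\Gamma$, and $|\{\mu<m\}|=m$ for $0\le m\le|\Omega|$.
- The function $I$ is Lipschitz on $[0,|\Omega|]$, $I(0)=0$, and $I(m)>0$ for $m>0$.
- We have $v|\nabla\mu|^2\le I(\mu)^2$ a.e. in $\Omega$.

The model associated with $I$ is

$$z_t=(I^2z_m)_m\ \text{ for }0<m<|\Omega|,\qquad z(t,|\Omega|)=0,\qquad z(0)=z_0. \tag{3}$$

More precisely, $z(t)=e^{-t\mathcal A}z_0$, where $\mathcal A$ is the self-adjoint operator in $L^2(0,|\Omega|)$ given by the form $\int I^2z_m^2\,dm$ on $\{z\in L^2;\ Iz_m\in L^2,\ z(|\Omega|)=0\}$.

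Suppose that $\Omega=B_R(x_0)$ and that $v=v(s)$ is radial, with $s=|x-x_0|$. We then take

$$\mu=\omega_Ns^N,\qquad I(\omega_Ns^N)=N\omega_Ns^{N-1}\sqrt{v(s)}, \tag{4}$$

where $\omega_N$ is the volume of the unit ball, and call $I$ the *profile* of $v$. In this case $v|\nabla\mu|^2=I(\mu)^2$, and $z(t,\mu(x))$ is the solution to (1) with $u=v$, $y_0=z_0(\mu)$ and $f=0$. For $v=s^k$ the profile is a multiple of $m^{1+(k-2)/(2N)}$.

Let

$$G(m)=\int_m^{|\Omega|}\frac{d\sigma}{I(\sigma)^2}.$$

In the radial case, $G(\mu)$ is the Green function with pole $x_0$. We use two alternative hypotheses, each with its own cone $\mathcal C$ of data.

**(A)** The function $I$ is convex. The cone $\mathcal C$ consists of all bounded, nonnegative, nonincreasing functions on $(0,|\Omega|)$.

**(B)** The function $I\cdot(G+g_0)$ is nonincreasing for some constant $g_0>0$. The cone $\mathcal C$ consists of all functions $\Phi(G)$, with $\Phi$ bounded, nonnegative and concave on $(0,\infty)$.

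The second cone is contained in the first, and both contain the nonnegative constants. We need (B) because the profile of (2) usually has a concave corner.

**Lemma 3.1.** *Let $z_0\not\equiv0$ be bounded, nonnegative and nonincreasing. Then $0\le z\le\|z_0\|_\infty$, and $z_m<0$ on $(0,\infty)\times(0,|\Omega|]$. If $z_0$ belongs to the cone in* (B), *then also $z_t\le0$.*

**Proof.** The bounds on $z$, and the corresponding bounds for the resolvent, follow by truncation. For $w\in D(\mathcal A)$ we have

$$-I^2w_m=\int_0^m\mathcal Aw\,d\sigma .$$

Thus $D(\mathcal A)$ embeds continuously in $C^1$ of every compact subinterval of $(0,|\Omega|]$. The function $t\mapsto z(t)$ is smooth with values in $D(\mathcal A)$ for $t>0$.

Let $w=(1+h\mathcal A)^{-1}z_0$ with $h>0$, and let $j=-I^2w_m$. Then $j(0)=0$ and $hj_m=z_0-w$. Suppose that $j<0$ on a maximal interval $(m_1,m_2)$. There $w$ is increasing, so $j$ is concave. Since $j(m_1)=0$, we cannot have $j(m_2)=0$. Hence $m_2=|\Omega|$, and then $w<0$ on the interval, which is false. So $w$ is nonincreasing, and the exponential formula shows that $z(t)$ is nonincreasing.

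Now $j=-I^2z_m\ge0$ satisfies $j_m=-z_t$. It is therefore a classical solution to $j_t=I^2j_{mm}$, with $j_m(t,|\Omega|)=0$. The strong maximum principle and Hopf's lemma [15] give $j>0$.

For the last assertion, first take $z_0=\min\{G,G(m_0)\}$. For nonnegative $\varphi$ in the form domain,

$$\int I^2(z_0)_m\varphi_m\,dm=\varphi(m_0)\ge0 .$$

Testing the resolvent equation by $(w-z_0)^+$ gives $w\le z_0$, and hence $e^{-t\mathcal A}z_0\le z_0$. Every element of the cone in (B) is an $L^2$ limit of positive combinations of such functions, so it satisfies the same inequality. The semigroup property gives $z_t\le0$. □

## 4 The comparison theorem

**Theorem 4.1.** *Let $(\mu,I)$ be adapted to $v$, and assume* (A) *or* (B). *Let $z_0,q\in\mathcal C\setminus\{0\}$ and $T>0$. There is a positive continuous function $\omega$ on $(0,T)\times(0,|\Omega|]$ such that, for every $u\in\mathcal U(v)$, the solution to* (1) *with $y_0=z_0(\mu)$ and $f=0$ satisfies*

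$$\int_\Omega q(\mu)\,y^u(T)\,dx-\int_0^{|\Omega|}q\,z(T)\,dm\ \ge\ \int_Q\omega(t,\mu)\big(I(\mu)^2-u|\nabla\mu|^2\big)\,dxdt\ \ge\ 0. \tag{5}$$

*The same inequality holds for $f=f_*(t,\mu)$, with $f_*$ bounded and measurable and $f_*(t,\cdot)\in\mathcal C$, provided that $f_*$ is added to the right-hand side of* (3).

**Proof.** The last assertion follows from the homogeneous case by Duhamel's formula, applied on the intervals $(s,T)$. So let $f=0$.

*Step 1. A change of variable.* Define $r=F(m)$ by

$$F(m)=\int_m^{|\Omega|}\frac{d\sigma}{I(\sigma)}\quad\text{in case (A)},\qquad F(m)=\log\Big(1+\frac{G(m)}{g_0}\Big)\quad\text{in case (B)}.$$

Since $I(m)\le Cm$, in both cases $F$ is a decreasing bijection from $(0,|\Omega|]$ onto $[0,\infty)$. We regard functions of $m$ also as functions of $r$, and a prime denotes $\partial_r$ in this proof. Then

$$(I^2z_m)_m=D(r)\big(z''+b(r)z'\big),\qquad D=I^2F_m^2,$$

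where

$$D=1,\quad b=-I_m\quad\text{in case (A)},\qquad D=\frac1{I^2(G+g_0)^2},\quad b=-1\quad\text{in case (B)}.$$

In both cases $D$ is nonincreasing and $b$ is nondecreasing in $r$. The function $\psi=F(\mu)$ vanishes on $\Gamma$ and satisfies $u|\nabla\psi|^2\le D(\psi)$.

Fix $\delta>0$. Until Step 5 we write

$$z(t)=e^{-(t+\delta)\mathcal A}z_0,\qquad p(t)=e^{-(T-t+\delta)\mathcal A}q,$$

and $y\ge0$ denotes the solution to (1) with initial datum $z(0,\psi)$. We have

$$z_t=D(z''+bz'),\qquad p_t=-D(p''+bp'),\qquad z(t,0)=p(t,0)=0. \tag{6}$$

By Lemma 3.1 and its proof, $z$ and $p$ belong to $C^1([0,T];C^1[0,\ell])$ for every $\ell$, and $z',p'>0$. By (6), $z''$ and $p''$ are locally bounded. In case (B) we also have $z_t\le0\le p_t$.

*Step 2. The auxiliary function.* For $r,\eta\ge0$, define $\xi=\xi(t,r,\eta)\in[0,2r]$ by

$$z(t,\xi)=\min\{\eta,z(t,2r)\},$$

and set

$$B(t,r,\eta)=\int_r^\xi p(t,2r-s)\,z'(t,s)\,ds .$$

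We omit $t$ from the arguments of $z$ and $p$. For bounded $r$ the function $\xi$ is Lipschitz, and $B$ is continuously differentiable in $(t,\eta)$, with

$$B_\eta=p(2r-\xi), \tag{7}$$

$$B_t=\int_r^\xi\big[p_t(2r-s)z'(s)+p'(2r-s)z_t(s)\big]\,ds-p(r)z_t(r). \tag{8}$$

To obtain (8), integrate the term $p(2r-s)z_t'(s)$ by parts. If $\eta<z(2r)$, the contribution at $s=\xi$ cancels, because $z'(\xi)\xi_t=-z_t(\xi)$. If $\eta\ge z(2r)$, it vanishes, because $p(0)=0$.

By (7), $B$ is nondecreasing and concave in $\eta$. At $\eta=z(r)$ it has value $0$ and slope $p(r)$. Therefore

$$B(t,r,\eta)\le p(r)\big(\eta-z(r)\big),\qquad B(t,r,\eta)\ge0\ \text{ if }\eta\ge z(r). \tag{9}$$

*Step 3. A pointwise inequality.* Let $\Theta=p'(2r-\xi)z'(\xi)>0$. We claim that

$$B_t-D(r)\Theta\ \ge\ -h(t,r),\qquad\text{where }h=pz_t+Dp'z'. \tag{10}$$

Fix $t$ and $r$. By (8), the left-hand side is a Lipschitz function $H(\xi)$ on $[0,2r]$, and $H(r)=-h(t,r)$. With $\zeta=2r-\xi$,

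$$\frac{dH}{d\xi}=p_t(\zeta)z'(\xi)+p'(\zeta)z_t(\xi)+D(r)\big[p''(\zeta)z'(\xi)-p'(\zeta)z''(\xi)\big].$$

Eliminating the second derivatives by (6), we obtain

$$\begin{aligned}\frac{dH}{d\xi}={}&\Big(1-\frac{D(r)}{D(\zeta)}\Big)p_t(\zeta)z'(\xi)+\Big(1-\frac{D(r)}{D(\xi)}\Big)p'(\zeta)z_t(\xi)\\&+D(r)\big(b(\xi)-b(\zeta)\big)p'(\zeta)z'(\xi).\end{aligned}$$

Let $\xi>r$, so that $\zeta<r$. In case (A) the first two terms vanish, and the third is nonnegative. In case (B) the third term vanishes. The first two are then nonnegative, because $D(\zeta)\ge D(r)\ge D(\xi)$ and $z_t\le0\le p_t$. For $\xi<r$ the three terms are nonpositive, for the same reasons. Thus $H$ is minimal at $\xi=r$, which proves (10).

*Step 4. Testing the equation.* For $\ell>0$, the function $\psi_\ell=\min\{\psi,\ell\}$ is Lipschitz and vanishes on $\Gamma$. We evaluate $\xi$, $\Theta$ and $B$ at $(t,\psi_\ell(x),y(t,x))$, and set

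$$\varphi=B_\eta=p(2\psi_\ell-\xi).$$

This is a Lipschitz function of $(\psi_\ell,y)$ that vanishes at $(0,0)$. Hence $\varphi\in L^2(0,T;V)$, and

$$\Big[\int_\Omega B\,dx\Big]_{t=0}^{t=T}=\int_Q\big(B_t-u\nabla y\cdot\nabla\varphi\big)\,dxdt. \tag{11}$$

To justify (11), apply the chain rule to time mollifications of $y$. Their time derivatives converge strongly in $L^2_{\rm loc}(0,T;V')$, and the corresponding test functions converge weakly in $L^2_{\rm loc}(0,T;V)$. The endpoints are reached by continuity in $L^2(\Omega)$.

On the set $\{y<z(2\psi_\ell)\}$ we have $\nabla y=z'(\xi)\nabla\xi$, so

$$\nabla y\cdot\nabla\varphi=\Theta\,\nabla\xi\cdot(2\nabla\psi_\ell-\nabla\xi)=\Theta\big(|\nabla\psi_\ell|^2-|\nabla\psi_\ell-\nabla\xi|^2\big).$$

On its complement $\varphi=0$, so $\nabla\varphi=0$ a.e. Thus $\nabla y\cdot\nabla\varphi\le\Theta|\nabla\psi_\ell|^2$ a.e. in $Q$, and (10) gives

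$$B_t-u\nabla y\cdot\nabla\varphi\ \ge\ -h(t,\psi_\ell)+\Theta\big(D(\psi_\ell)-u|\nabla\psi_\ell|^2\big). \tag{12}$$

The last bracket is nonnegative. Moreover $\Theta\ge\theta_\delta(t,\psi_\ell)$, where

$$\theta_\delta(t,r)=\min_{0\le s\le2r}p'(t,2r-s)\,z'(t,s).$$

Since $y(0)\ge z(0,\psi_\ell)$, relations (9), (11) and (12) yield

$$\begin{aligned}\int_\Omega p(T,\psi_\ell)\big(y(T)-z(T,\psi_\ell)\big)dx\ \ge{}&-\int_Qh(t,\psi_\ell)\,dxdt\\&+\int_0^T\!\!\int_{\{\psi<\ell\}}\theta_\delta(t,\psi)\big(D(\psi)-u|\nabla\psi|^2\big)dxdt.\end{aligned} \tag{13}$$

*Step 5. Passing to the limit.* In the variable $m$ we have $h=pz_t+I^2p_mz_m$. This function is integrable on $(0,T)\times(0,|\Omega|)$. Testing (3) by $p$ gives $\int_0^{|\Omega|}h\,dm=0$.

Let $m_\ell=F^{-1}(\ell)$. Since $\mu$ preserves measure, the integral of $h$ in (13) equals

$$\int_0^T\Big(\int_{m_\ell}^{|\Omega|}h\,dm+m_\ell\,h|_{m=m_\ell}\Big)dt .$$

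By integrability, $\liminf_{m\to0}m\int_0^T|h|\,dt=0$. So this expression tends to zero along a sequence $\ell\to\infty$. Dominated and monotone convergence in (13) give

$$\int_\Omega p(T,\psi)\big(y(T)-z(T,\psi)\big)dx\ \ge\ \int_Q\theta_\delta(t,\psi)\big(D(\psi)-u|\nabla\psi|^2\big)dxdt .$$

Finally, let $\delta\to0$. The left-hand side converges to that of (5), by continuity in $L^2$. For $0<t<T$, the function $\theta_\delta$ converges to the positive continuous function $\theta_0$ defined with $\delta=0$. Fatou's lemma gives (5), with $\omega(t,m)=F_m(m)^2\,\theta_0(t,F(m))$. □

**Remark 4.1.** In case (A) we may take $q=\mathbf 1_{(0,m)}$. This gives

$$\int_{\{\mu<m\}}y^u(T)\,dx\ge\int_0^mz(T)\,d\sigma\qquad\text{for all }m, \tag{14}$$

whose direction is opposite to that of the concentration inequalities in [5], [6]. By the Hardy–Littlewood–Pólya inequality, $\|y^u(T)\|_{L^n}\ge\|z(T)\|_{L^n}$ for $1\le n\le\infty$.

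The degeneracy enters through $I(m)\le Cm$. It makes the range of $r$ a half-line, so that the mirror level is always available.

**Remark 4.2.** Let $I(m)=2\kappa m$ and $z_0=1$. The Laplace transform of $\int z\,dm$ is then $|\Omega|(\kappa+\sqrt{\kappa^2+\lambda})^{-2}$. Hence, for $y_0=1$ and $f=0$,

$$\frac1{|\Omega|}\int_\Omega y^u(T)\,dx\ \ge\ (1+2\kappa^2T)\operatorname{erfc}(\kappa\sqrt T)-2\kappa\sqrt{T/\pi}\;e^{-\kappa^2T}.$$

In a ball with $v=\alpha|x-x_0|^2$ this holds with $\kappa=N\sqrt\alpha/2$, and equality occurs only for $u=v$. In the unit square centred at $x_0$, with $v=3|x-x_0|^2$, it holds with $\mu=4|x-x_0|_\infty^2$ and $\kappa=\sqrt6$.

## 5 Necessary conditions for the comparison

For a time-independent scalar or symmetric matrix coefficient $\Lambda$ comparable to $v$, let $A_\Lambda$ be the operator associated with the form $\int\Lambda\nabla y\cdot\nabla y\,dx$ on $V$. Let $\mathcal S$ be the set of smooth functions $\theta:\overline\Omega\to(0,1]$ that equal $1$ near $\Gamma\cup\{x_0\}$. The next lemma is a standard consequence of homogenization theory (see [16, Chapter 1]).

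**Lemma 5.1.** *Let $\Lambda$ be a measurable symmetric matrix field with $\varepsilon v\,\mathrm{Id}\le\Lambda\le v\,\mathrm{Id}$ for some $\varepsilon>0$. Assume that $\Lambda=v\,\mathrm{Id}$ outside a compact subset of $\Omega\setminus\{x_0\}$. Then there are $\theta_j\in\mathcal S$ such that $e^{-tA_{\theta_jv}}\to e^{-tA_\Lambda}$ strongly in $L^2(\Omega)$, for all $t\ge0$.*

**Proof.** It suffices to obtain strong resolvent convergence. This convergence is metrizable. It also follows from a.e. convergence of coefficients that are uniformly comparable to $v$. We may therefore allow measurable $\theta_j$. We may also assume that $\Lambda/v$ is constant on each of finitely many cubes, with eigenvalues $\gamma_i\in(0,1)$, and equals $\mathrm{Id}$ elsewhere.

On one such cube, use orthonormal coordinates that diagonalize $\Lambda$. Choose $a<1$ with $a^N>\max_i\gamma_i$. There are periodic two-valued functions $\chi_i:\mathbb R\to(0,1]$ with arithmetic mean $a$ and harmonic mean $\gamma_i/a^{N-1}$.

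The cell problems for $\prod_i\chi_i(x_i)$ are one-dimensional, and the homogenized matrix is $\operatorname{diag}(\gamma_i)$. Thus $v\prod_i\chi_i(jx_i)$ H-converges to $\Lambda$ on the cube. By locality of H-convergence, the resolvents $R_j(\lambda)$ converge weakly for every $\lambda>0$. They converge strongly because $\|R_j(\lambda)g\|^2=-\frac d{d\lambda}\langle R_j(\lambda)g,g\rangle$, and the derivatives of these convex functions converge. □

**Theorem 5.1.** *Let $\Omega=B_R(x_0)$. Let $v\in C(\overline\Omega)$ be radial, smooth and positive on $\overline\Omega\setminus\{x_0\}$, with profile $I$. Let $f=0$. The following are equivalent.*

(i) *The profile $I$ is convex.*

(ii) *For all $T>0$, all $u\in\mathcal U(v)$ and all bounded, nonnegative, radially nonincreasing $y_0$,*

$$\int_{B_s(x_0)}y^u(T)\,dx\ge\int_{B_s(x_0)}y^v(T)\,dx\qquad\text{for }0<s\le R .$$

*In particular, for $v=|x-x_0|^k$ with $k\ge0$, assertion* (ii) *holds if and only if $k\ge2$.*

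**Proof.** We have $I(0)=0$, and $I$ is nonnegative and smooth up to $m=|\Omega|$. So a convex profile is Lipschitz, and (ii) follows from (14).

Suppose now that $I$ is not convex. Use the coordinates $r=\int_s^Rv^{-1/2}$ and $e=(x-x_0)/s\in S^{N-1}$. A prime denotes $\partial_r$, and a bar denotes the mean over the sphere. On radial functions, $\nabla\cdot(v\nabla)$ equals

$$L=\partial_r^2+c\,\partial_r,\qquad c=-I_m,\qquad c'=I\,I_{mm}.$$

Choose a closed annulus $K\subset\Omega\setminus\{x_0\}$ on which $c'<0$. Let $\phi\not\equiv0$ be smooth, radially nonincreasing and zero near $\Gamma$, with $\phi'$ supported in the interior of $K$.

Let $\vartheta$ be the polar angle in the $(e_1,e_2)$-plane. Let $g\not\equiv0$ be a smooth function on the sphere that depends only on $e_1^2+e_2^2$ and vanishes where this quantity is small. For $N=2$, take $g=1$. For a positive integer $n$, set

$$W=\frac1n\,g\sin(n\vartheta)\,\partial_\vartheta,\qquad\beta=\operatorname{div}W=g\cos(n\vartheta).$$

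Then $W\beta=-g^2\sin^2(n\vartheta)$, and

$$\overline\beta=\overline{\beta\,W\beta}=0,\qquad\overline{\beta^2}=-\overline{W\beta}=:\kappa_1>0,\qquad\overline{(W\beta)^2}=:\kappa_2,$$

where $\kappa_1,\kappa_2$ do not depend on $n$. For $\varepsilon>0$, define on $K$

$$X_\pm=\partial_r\pm\varepsilon W,\qquad L_\pm=-X_\pm^*X_\pm=X_\pm^2+(c\pm\varepsilon\beta)X_\pm .$$

With $\langle\cdot,\cdot\rangle$ the scalar product of $L^2(\Omega)$, consider the polynomial

$$\Pi_\varepsilon(\tau)=\sum_{i+j\le3}\frac{\tau^{i+j}}{i!\,j!}\langle L_+^i\phi,L_-^j\phi\rangle .$$

Since $L_\pm\phi=L\phi\pm\varepsilon\beta\phi'$, the coefficients of $\tau$ and $\tau^2$ are $2\langle L\phi,\phi\rangle$ and $2\|L\phi\|^2$. They do not depend on $\varepsilon$.

Let $P=(L\phi)'$ and $E_\pm=\pm\varepsilon\beta\phi''+\varepsilon^2(W\beta)\phi'$. Then $X_\pm L_\pm\phi=P+E_\pm$ and $X_\pm L_\mp\phi=P-E_\pm$. The coefficient of $\tau^3$ is therefore

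$$-\sum_\pm\Big(\frac16\|P+E_\pm\|^2+\frac12\langle P+E_\pm,P-E_\pm\rangle\Big)=-\frac43\|P\|^2+\frac13\sum_\pm\big(\|E_\pm\|^2-\langle P,E_\pm\rangle\big).$$

From $P=L\phi'+c'\phi'$ we get $\langle P,\phi'\rangle=-\|\phi''\|^2+\int c'\phi'^2dx$. Consequently,

$$\Pi_\varepsilon(\tau)-\Pi_0(\tau)=\frac23\,\varepsilon^2\tau^3\int_K(\kappa_1c'+\varepsilon^2\kappa_2)\,\phi'^2\,dx=:-\gamma\tau^3. \tag{15}$$

We fix $\varepsilon$ so small that $\gamma>0$.

To realize this gain with admissible coefficients, set

$$\Lambda_\pm=(1-n^{-1})X_\pm\otimes X_\pm+n^{-3}v\,\mathrm{Id}\ \text{ in }K,\qquad\Lambda_\pm=v\,\mathrm{Id}\ \text{ outside }K.$$

Since $|X_\pm|^2=v+O(n^{-2})$, we have $\Lambda_\pm\le v\,\mathrm{Id}$ for large $n$.

For $j\ge1$, the function $L_\pm^j\phi$ is a trigonometric polynomial in $n\vartheta$. Its coefficients are smooth, independent of $n$ and $\vartheta$, and supported inside $K$. On such functions, $n^{-3}\nabla\cdot(v\nabla)$ contributes terms of the same form of size $O(1/n)$. Hence, for $j\le4$, the functions $(-A_{\Lambda_\pm})^j\phi=L_\pm^j\phi+O(1/n)$ are bounded uniformly in $n$. Taylor's formula for contraction semigroups and (15) give

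$$\limsup_{n\to\infty}\ \langle e^{-\tau A_{\Lambda_-}}e^{-\tau A_{\Lambda_+}}\phi,\phi\rangle\ \le\ \langle e^{-2\tau A_v}\phi,\phi\rangle-\gamma\tau^3+C\tau^4 .$$

Choose $\tau$ small and then $n$ large, and apply Lemma 5.1. We obtain a scalar $u\in\mathcal U(v)$, constant in time on $(0,\tau)$ and on $(\tau,2\tau)$, such that for $y_0=\phi$,

$$\int_\Omega\phi\,y^u(2\tau)\,dx<\int_\Omega\phi\,y^v(2\tau)\,dx .$$

Since $\phi$ is a positive superposition of indicator functions of concentric balls, (ii) fails. □

The next result concerns the geometry, and uses only time-independent competitors. Its conclusion is an overdetermined condition of Serrin's type [17]. For related rigidity theorems on the heat flow, see [18], [19].

**Theorem 5.2.** *Let $v$ be Lipschitz, and let $y_0=1$ and $f=0$. Assume that*

$$\int_\Omega y^{\theta v}(T)\,dx\ge\int_\Omega y^v(T)\,dx\qquad\text{for all }T>0\text{ and all }\theta\in\mathcal S. \tag{16}$$

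*Let $w_\lambda=(\lambda+A_v)^{-1}1$. Then $v|\nabla w_1|^2$ is positive and locally constant on every relatively open $C^2$ part of $\Gamma$. In particular,* (16) *is false if $\Omega$ is a square.*

**Proof.** Write $y=y^v$. Fix a unit vector $e$ and a closed ball $K\subset\Omega\setminus\{x_0\}$. For $0<\kappa<1$, let $y_\kappa$ be the solution with coefficient $v(\mathrm{Id}-\kappa\mathbf 1_K\,e\otimes e)$. Differentiating $\langle y_\kappa(t),y(T-t)\rangle$ and using (16) and Lemma 5.1, we get

$$0\le\int_\Omega\big(y_\kappa(T)-y(T)\big)dx=\kappa\int_0^T\!\!\int_Kv\,\partial_ey_\kappa(t)\,\partial_ey(T-t)\,dxdt .$$

As $\kappa\to0$, $y_\kappa\to y$ in $L^2(0,T;V)$. By interior estimates [20], $\nabla y$ is bounded and continuous on $[0,\infty)\times K$. Since $K$ is arbitrary,

$$\Psi(T,x):=\int_0^T\partial_ey(t,x)\,\partial_ey(T-t,x)\,dt\ge0\qquad\text{for all }T>0,\ x\in\Omega\setminus\{x_0\}.$$

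The Laplace transform of $\Psi(\cdot,x)$ is $(\partial_ew_\lambda(x))^2$. If it vanishes at $\lambda=1$, then $\Psi(\cdot,x)\equiv0$, so it vanishes at $\lambda=2$ as well. Thus $\nabla w_2$ is a multiple of $\nabla w_1$ at every point of $\Omega\setminus\{x_0\}$.

Near a point of a $C^2$ part of $\Gamma$, both functions belong to $W^{2,n}$ for all $n<\infty$. We apply Hopf's lemma to $w_1$ and to $w_1-w_2$, noting that $(1+A_v)(w_1-w_2)=w_2>0$. It gives $|\nabla w_2|<|\nabla w_1|$ on $\Gamma$.

Taking $w_1$ as a local coordinate, we obtain $w_2=\Phi(w_1)$ with $\Phi(0)=0$ and $\Phi'(0)<1$. Here $\Phi\in W^{2,n}$, because $\Phi'(w_1)=\nabla w_2\cdot\nabla w_1/|\nabla w_1|^2$. The equations for $w_1$ and $w_2$ give, a.e.,

$$\Phi''(w_1)\,v|\nabla w_1|^2=2\Phi(w_1)-1+(1-w_1)\Phi'(w_1).$$

The right-hand side is negative near $\Gamma$. So the continuous function $v|\nabla w_1|^2$ locally depends only on $w_1$, and is locally constant on $\Gamma$.

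At a corner of a square, reflect $w_1$ oddly and $v$ evenly across both sides. Interior regularity shows that $w_1$ is $C^1$ up to the corner, where its gradient must vanish. This is incompatible with a positive constant value of $v|\nabla w_1|^2$ along a side. □

## 6 The optimal control in a ball and in a square

Let $y^*$ be the state corresponding to (2), and set

$$M_T^*=\int_\Omega y^*(T)\,dx,\qquad M_Q^*=\int_Qy^*\,dxdt .$$

**Theorem 6.1.** *Let $\Omega=B_R(x_0)$ and let $u_M$ be radial. Assume that the profile of $u^*$ is Lipschitz and satisfies* (A) *or* (B). *Let $y_0$ and $f$ be as in Theorem 4.1, with $\mu$ given by* (4). *Then, for every $u\in U\setminus\{u^*\}$, radial or not,*

$$\int_\Omega y^u(t)\,dx>\int_\Omega y^*(t)\,dx\qquad\text{for }0<t\le T. \tag{17}$$

*If $\lambda_1(M_T-M_T^*)\le0$ and $\lambda_2(M_Q-M_Q^*)\le0$, then $u^*$ is the unique solution to* (P). *It remains the unique solution when $U$ is replaced by $\mathcal U(u^*)$.*

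**Proof.** Apply Theorem 4.1 with $v=u^*$, $q=1$ and final time $t$. The model solution is $y^*$, and

$$I(\mu)^2-u|\nabla\mu|^2=(u^*-u)|\nabla\mu|^2 .$$

This proves (17). In the same way, any $u\in\mathcal U(u^*)$ that differs from $u^*$ on a subset of $Q$ of positive measure makes both integrals in (P) strictly larger than $M_T^*$ and $M_Q^*$. Under the conditions on the targets, its cost is strictly larger. □

The hypothesis on the profile can be checked explicitly for power obstacles.

**Corollary 6.1.** *Let $\Omega=B_R(x_0)$ and $u_M=\alpha_M|x-x_0|^k$, with $k\ge2$. In addition to the hypotheses of Section 2, assume that*

$$\rho>\Big(N-1+\frac k2\Big)\,\alpha_MR^{k-1}\log\frac{\alpha_MR^k}{u_\Gamma}. \tag{18}$$

*Then the profile of $u^*$ is Lipschitz and satisfies* (B). *In particular, Theorem 6.1 applies for every $T>0$, with any constants $y_0>0$ and $f\ge0$.*

**Proof.** Write $v=u^*$. The profile is Lipschitz because $k\ge2$. Let

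$$g(s)=\int_s^R\frac{d\sigma}{\sigma^{N-1}v(\sigma)},\qquad Y(s)=v(s)s^{N-2}\big(g(s)+g_1\big).$$

Condition (B) says that $\sqrt v\,s^{N-1}(g+g_1)$ is nonincreasing for some $g_1>0$. By differentiation, this is equivalent to

$$\Big(N-1+\frac{sv_s}{2v}\Big)Y\le1\quad\text{a.e.}$$

Since $sv_s/v\le k$, it suffices to prove $Y\le1/\nu$, where $\nu=N-1+k/2$.

Let $s_1\in(0,R]$ be the radius at which the two functions in (2) meet. For $s_1\le s\le R$,

$$vs^{N-2}g\le\frac vs\int_s^R\frac{d\sigma}{v(\sigma)}=\frac v{\rho s}\log\frac v{u_\Gamma}\le\frac{\alpha_MR^{k-1}}\rho\log\frac{\alpha_MR^k}{u_\Gamma}<\frac1\nu .$$

So $Y\le1/\nu$ on $[s_1,R]$ if $g_1$ is small. For $s<s_1$, integration gives, with $\gamma=N+k-2$,

$$Y(s)=\Big(\frac s{s_1}\Big)^{\gamma}Y(s_1)+\Big(1-\Big(\frac s{s_1}\Big)^{\gamma}\Big)\frac1\gamma .$$

This is at most $1/\nu$, because $\gamma\ge\nu$ when $k\ge2$. □

The numerical example in [2] has $N=k=2$, $\alpha_M=3$, $u_\Gamma=0.6$ and $\rho=10$. On the disc of radius $1/2$, the right-hand side of (18) is $3\log(5/4)<1$, so the corollary applies. In the square the situation is different.

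**Theorem 6.2.** *Let $\Omega=(0,1)^2$, $x_0=(\frac12,\frac12)$ and*

$$u_M=3|x-x_0|^2,\qquad u_m=\alpha_m|x-x_0|^2,\qquad u_\Gamma=0.6,\qquad y_0=1,\qquad f=0 .$$

*Let $\lambda_1>0$, $\lambda_2=0$ and $M_T=0$. There are $T,\alpha_0,\rho_0>0$ such that $u^*$ is not a solution to* (P) *whenever $0<\alpha_m\le\alpha_0$ and $\rho\ge\rho_0$.*

**Proof.** By Theorem 5.2, there are $T>0$ and $\theta\in\mathcal S$ such that

$$\int_\Omega y^{\theta u_M}(T)\,dx<\int_\Omega y^{u_M}(T)\,dx. \tag{19}$$

Let $\alpha_0=\min\{1,3\min\theta\}$ and

$$u_\rho=\min\{\theta u_M,\ u_\Gamma+\rho\operatorname{dist}(\cdot,\Gamma)\}.$$

For $\alpha_m\le\alpha_0$ and large $\rho$ we have $u_\rho\in U$. As $\rho\to\infty$, $u_\rho\to\theta u_M$ and $u^*\to u_M$ pointwise in $\Omega$, and all these coefficients are uniformly comparable to $u_M$. The final states therefore converge in $L^2(\Omega)$. By (19), for large $\rho$,

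$$0\le\int_\Omega y^{u_\rho}(T)\,dx<\int_\Omega y^*(T)\,dx .$$

Hence $u_\rho$ has a strictly smaller cost than $u^*$. □

**Remark 6.1.** Several cases are not settled here. Theorem 6.1 does not treat targets above $M_T^*$ or $M_Q^*$, and we do not know whether (18) can be dropped for constant data. Theorem 6.2 does not decide the particular values $\alpha_m=0.5$, $\rho=10$ used in [2]. Finally, the counterexample in Theorem 5.1 switches its coefficient once, so we do not claim that convexity is necessary for time-independent competitors.
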